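# Non-identifiability of Molecular Fitness and Phylogeny by a Last-Visit Argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether molecular fitness can be learned from evolutionary sequence data depends on whether selection can be told apart from shared ancestry. Weinstein, Amin, Frazer and Marks showed that in general it cannot: exchangeable sequences always look like independent samples from some fitness landscape. Their proof cites de Finetti's theorem, which contains the whole difficulty. We prove their result, and with it de Finetti's theorem, directly from the basic properties of expectation. The landscape is written down as a limit superior of observed frequencies and checked by a single first-moment estimate. The argument needs no conditional expectations, martingale or ergodic theorems, compactness or variance calculations, and it never has to show that the frequencies converge.

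## 1 Introduction

Generative models of protein families are commonly used to estimate fitness, on the premise that a sequence is frequent in nature because it is fit. A sequence can also be frequent because many of the sampled organisms inherited it. The main theorem of Weinstein et al. [2022] (their Thm. 3.2) says that even infinitely many observations cannot rule out the first explanation. Whatever phylogeny was at work, some fitness landscape accounts for the data without it.

Every probability mass function comes from a fitness landscape, so this theorem is equivalent to de Finetti's theorem on sequence space. A simpler proof must therefore simplify the proof of de Finetti's theorem itself. The standard proofs first construct the data distribution $p_0$, by a convergence, compactness or projection argument, and then show that the observations are independent given $p_0$. In this article the first stage is replaced by a formula, and the second by one short estimate.

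**Technical summary** First, we recall the setting and fix what it means for data to be i.i.d. from a random distribution (Sec. 2). Second, we show that a bounded exchangeable sequence has mean zero if its running average comes arbitrarily close to zero. Applied to weighted prediction errors, this gives the theorem (Sec. 3). The same argument covers continuous genotypes (Appx. A). Third, we compare the proof with the simplest earlier ones and identify the ideas it borrows (Sec. 4).

## 2 Models of Fitness and Phylogeny

In this section we summarize the framework of Weinstein et al. [2022]. Sequence space $\mathcal X$ consists of finite strings over a finite alphabet; we use only that it is countable.

**Joint models and pure fitness models** In a joint fitness and phylogeny model, sequences mutate along the branches of a random tree, and $X_1,X_2,\ldots$ are observed at the leaves. The stationary law of the mutation process is proportional to $\exp(\beta f(x))$, where $f$ is log fitness and $\beta>0$ is fixed [Sella and Hirsh, 2005]. A pure fitness model is the limit of infinitely long branches, in which the leaves are independent draws from the stationary law. The only property of the joint model that we need is a symmetry of the leaves, after averaging over the tree.

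**Assumption 2.1** (Exchangeability). *Swapping any two terms of $X_1,X_2,\ldots$ leaves the law of the sequence unchanged.*

This follows from Asm. 3.1 of Weinstein et al. [2022], which allows all permutations.

**Sampling from a random distribution** Let $p_0$ be a random element of $[0,1]^{\mathcal X}$. As usual, $X_i\overset{iid}{\sim}p_0$ means that the $X_i$ are i.i.d. given $p_0$, with mass function $p_0$. Written out, $\sum_x p_0(x)=1$ a.s. and

$$
\mathbb E\Big[h(p_0)\prod_{i=1}^m \mathbf 1\{X_i=x_i\}\Big]=\mathbb E\Big[h(p_0)\prod_{i=1}^m p_0(x_i)\Big] \tag{1}
$$

for all $m\ge1$, all $x_1,\ldots,x_m\in\mathcal X$ and all measurable $h$ with values in $[0,1]$.

We write $\mathbb E[Y;C]$ for $\mathbb E[Y\mathbf 1_C]$. As in the original proof, zero fitness is allowed, with $\exp(\beta\log 0)=0$.

## 3 Non-identifiability

In this section we prove that exchangeable data always follow a pure fitness model, with log fitness $\log\tilde f$.

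**Theorem 3.1** (Non-identifiability; Weinstein et al. [2022], Thm. 3.2). *Under Asm. 2.1 there is a random function $\tilde f$, whose normalizing constant $\tilde{\mathcal Z}$ is positive and finite with probability 1, such that*

$$
X_i\overset{iid}{\sim}p_0=\frac1{\tilde{\mathcal Z}}\exp(\beta\log\tilde f(x)),\qquad i=1,2,\ldots
$$

The proof rests on one observation about running averages.

**Lemma 3.2** (Last visit). *Let $Y_1,Y_2,\ldots$ be exchangeable with $|Y_i|\le1$, and let $A_n=(Y_1+\cdots+Y_n)/n$. If $\inf_n|A_n|=0$ a.s., then $\mathbb E Y_1=0$.*

*Proof.* Fix $\epsilon>0$ and $N\ge1$. Let $L$ be the largest $n\le N$ with $|A_n|<\epsilon$, or $0$ if there is none. For $1\le i\le n\le N$, the event $\{L=n\}$ depends only on $A_n,\ldots,A_N$, and these do not change when $Y_1$ and $Y_i$ are swapped. Hence $\mathbb E[Y_1;L=n]=\mathbb E[Y_i;L=n]$. Averaging over $i\le n$,

$$
\big|\mathbb E[Y_1;L=n]\big|=\big|\mathbb E[A_n;L=n]\big|\le\epsilon\,\mathbb P(L=n).
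$$

Summing over $n$ gives $|\mathbb EY_1|\le\epsilon+\mathbb P(L=0)$. As $N\to\infty$, the events $\{L=0\}$ decrease to the null event $\{\inf_n|A_n|\ge\epsilon\}$. So $|\mathbb EY_1|\le\epsilon$ for every $\epsilon>0$. □

*Proof of Thm. 3.1.* Define

$$
p_0(x):=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbf 1\{X_i=x\},\qquad \tilde f:=p_0^{1/\beta},\qquad\tilde{\mathcal Z}:=\sum_xp_0(x). \tag{2}
$$

Altering or deleting finitely many observations does not change $p_0$.

Fix $k\ge0$ and $x\in\mathcal X$. Let $W$ be a measurable function of $(p_0,X_1,\ldots,X_k)$ with values in $[0,1]$, and set

$$
Y_i:=W\big(\mathbf 1\{X_{k+i}=x\}-p_0(x)\big).
$$

Swapping $X_{k+i}$ and $X_{k+j}$ fixes $W$ and $p_0$, so it just swaps $Y_i$ and $Y_j$. Thus $Y_1,Y_2,\ldots$ is exchangeable. By Eqn. 2 its averages satisfy $\limsup_nA_n=0$, so $\inf_n|A_n|=0$. Lemma 3.2 gives

$$
\mathbb E\big[W\,\mathbf 1\{X_{k+1}=x\}\big]=\mathbb E\big[W\,p_0(x)\big]. \tag{3}
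$$

On the left side of Eqn. 1, use Eqn. 3 to replace $\mathbf 1\{X_m=x_m\}$ by $p_0(x_m)$, then $\mathbf 1\{X_{m-1}=x_{m-1}\}$ by $p_0(x_{m-1})$, and so on. At each step $W$ is the product of the other factors, which involves only $p_0$ and earlier observations. After $m$ steps we reach the right side of Eqn. 1.

Finally, summing Eqn. 3 over $x$ gives $\mathbb EW=\mathbb E[W\tilde{\mathcal Z}]$. Taking $W=\mathbf 1\{\tilde{\mathcal Z}<1\}$ and then $W=\mathbf 1\{\tilde{\mathcal Z}>1\}$ shows that $\tilde{\mathcal Z}=1$ a.s. □

The statistical intuition is that $Y_i$ is the payoff of a bet of size $W$ on the event $X_{k+i}=x$, placed at price $p_0(x)$. By the choice of price, these bets almost break even at some time. By symmetry, the bets up to the last such time before $N$ share the expected total equally. So the first bet is fair, however its size was chosen from the earlier observations. Once $p_0$ is known, related sequences are of no help in predicting the next one, because the effects of ancestry have been absorbed into $\tilde f$.

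**Convergence as a consequence** The proof uses only a limit superior, but convergence follows at once. Apply Lemma 3.2 to $\mathbf 1\{X_i=x\}$ minus the upper limiting frequency of $x$, and again with the lower limiting frequency. Both frequencies then have mean $\mathbb P(X_1=x)$, so they agree a.s.

## 4 Related Work

De Finetti's theorem [de Finetti, 1937] has many proofs. The table lists the short or elementary ones known to us, with the work each does in its two stages.

| Proof | Construction of $p_0$ or its law | Product formula |
|---|---|---|
| Heath and Sudderth [1976]; Diaconis and Freedman [1980] | Weak compactness of measures | Sampling with versus without replacement |
| Kirsch [2019], binary case | Method of moments | Counting repeated indices |
| Rényi and Révész [1963], binary case | Weak limits of indicators | Iterated limits |
| Kingman [1978] | Reverse martingale convergence | Limits of symmetrized products |
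| Kallenberg [2002], Thm. 11.10, cited in the original proof | Mean ergodic theorem | Limits of products of averages |
| Kallenberg [2005], Thm. 1.1, second proof | Covariance bound and completeness of $L^2$ | Limits of block averages |
| Aldous [1985]; Austin [2013] | Conditioning on infinitely many observations | Comparing $L^2$ norms of conditional expectations |
| Sec. 3 | The formula in Eqn. 2 | Lemma 3.2 |

Fritz et al. [2021] give a categorical proof, which takes the existence of conditional distributions as an input.

The two strongest competitors are the conditioning proof and the $L^2$ proof. The conditioning proof is about as short on the page as ours. However, it obtains $p_0$ from the existence of conditional expectations, and so from the Radon–Nikodym theorem or Hilbert space projection, and it then needs a second-moment lemma. The $L^2$ proof is reported by Freer [n.d.] to have the lightest dependencies of the three proofs in Kallenberg [2005]. It must still bound a variance, extract a limit and pass to that limit. Our proof omits all of these steps, and what replaces them is the one paragraph proving Lemma 3.2. This is the sense in which it is simpler: less has to be proved, starting from the definition of expectation. The only limit theorem used is monotone convergence.

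The devices behind Lemma 3.2 are not new. Splitting on a last visit is the classical proof of the maximal inequality for reverse martingales, and Andersen and Jessen [1948] used such decompositions to identify upper and lower limits. Stopping near a cluster point appears in Austin et al. [1974]. Subtracting the invariant limit superior of the averages is the key step in the proof of the ergodic theorem by Keane and Petersen [2006], which develops that of Katznelson and Weiss [1982]. Lemma 3.2 could also be deduced from the maximal ergodic theorem. Most recently, Diskin and Kireeva [2026] gave a short proof of the i.i.d. strong law from the same principle that exchangeable summands share responsibility for their average. Replacing one factor at a time is familiar from the conditioning proof.

Our contribution is to apply this first-moment reasoning to the weighted errors $Y_i$. The weight $W$ turns an argument for a law of large numbers into a proof of conditional independence, with no law of large numbers in between. We have not seen de Finetti's theorem proved this way, though its literature is too large for us to exclude a precedent.

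## 5 Discussion

The non-identifiability of fitness and phylogeny comes down to two facts: limiting frequencies ignore any finite set of observations, and exchangeable observations contribute equally to their average. Neither involves the tree or the mutation process.

The proof also shows where infinite data enter. They serve to define $p_0$ and to send $\mathbb P(L=0)$ to zero. The argument gives no rate for this limit, so for finite datasets the bounds of Diaconis and Freedman [1980] remain the appropriate tool.

## References

D. J. Aldous. Exchangeability and related topics. In *École d'Été de Probabilités de Saint-Flour XIII*, Lecture Notes in Math. 1117, pages 1–198. Springer, 1985.

E. S. Andersen and B. Jessen. Some limit theorems on set-functions. *Danske Vid. Selsk. Mat.-Fys. Medd.*, 25(5), 1948.

D. G. Austin, G. A. Edgar, and A. Ionescu Tulcea. Pointwise convergence in terms of expectations. *Z. Wahrsch. Verw. Gebiete*, 30:17–26, 1974.

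T. Austin. Exchangeable random arrays. Lecture notes, 2013.

B. de Finetti. La prévision: ses lois logiques, ses sources subjectives. *Ann. Inst. H. Poincaré*, 7:1–68, 1937.

P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 8(4):745–764, 1980.

S. Diskin and A. Kireeva. On shared responsibility, fish, and the strong law of large numbers. arXiv:2611.15294, 2026.

R. M. Dudley. *Real Analysis and Probability*. Cambridge University Press, 2002.

C. Freer. Exchangeability. Lean 4 formalization, reservoir.lean-lang.org/@cameronfreer/exchangeability, n.d.

T. Fritz, T. Gonda, and P. Perrone. De Finetti's theorem in categorical probability. arXiv:2105.02639, 2021.

D. Heath and W. Sudderth. De Finetti's theorem on exchangeable variables. *Am. Stat.*, 30(4):188–189, 1976.

O. Kallenberg. *Foundations of Modern Probability*. Springer, 2nd edition, 2002.

O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

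Y. Katznelson and B. Weiss. A simple proof of some ergodic theorems. *Israel J. Math.*, 42:291–296, 1982.

M. Keane and K. Petersen. Easy and nearly simultaneous proofs of the ergodic theorem and maximal ergodic theorem. *IMS Lecture Notes Monogr. Ser.*, 48:248–251, 2006.

J. F. C. Kingman. Uses of exchangeability. *Ann. Probab.*, 6(2):183–197, 1978.

W. Kirsch. An elementary proof of de Finetti's theorem. *Stat. Probab. Lett.*, 151:84–88, 2019.

A. Rényi and P. Révész. A study of sequences of equivalent events as special stable sequences. *Publ. Math. Debrecen*, 10:319–325, 1963.

G. Sella and A. E. Hirsh. The application of statistical physics to evolutionary biology. *Proc. Natl. Acad. Sci. U. S. A.*, 102(27):9541–9546, 2005.

E. N. Weinstein, A. N. Amin, J. Frazer, and D. S. Marks. Non-identifiability and the blessings of misspecification in models of molecular fitness and phylogeny. Preprint, January 2022.

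## A Continuous genotypes

Weinstein et al. [2022] note that their theorem extends to continuous genotypes, provided the random distribution $G$ of the data has a density $p_0$. One again sets $\tilde f=p_0^{1/\beta}$, so it remains only to construct $G$. A Borel space is a measurable space isomorphic to a Borel subset of $\mathbb R$. Every complete separable metric space, and in particular $\mathbb R^d$, is one (Dudley [2002], Thm. 13.1.1).

**Proposition A.1** (General genotypes). *If $X_1,X_2,\ldots$ take values in a Borel space and satisfy Asm. 2.1, there is a random probability measure $G$ such that, given $G$, the $X_i$ are i.i.d. with law $G$.*

*Proof.* We may assume that the $X_i$ lie in a Borel set $S\subseteq\mathbb R$. For rational $q$ and real $t$, define

$$
F(q):=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbf 1\{X_i\le q\},\qquad F^+(t):=\inf_{q>t}F(q).
$$

Both functions are nondecreasing, and $F^+$ is right-continuous. Let $W$ be a measurable function of $(F,X_1,\ldots,X_k)$ with values in $[0,1]$. Exactly as in Sec. 3, Lemma 3.2 applies to $Y_i=W(\mathbf 1\{X_{k+i}\le q\}-F(q))$ and gives $\mathbb EY_1=0$. Letting $q$ decrease strictly to $t$,

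$$
\mathbb E\big[W\,\mathbf 1\{X_{k+1}\le t\}\big]=\mathbb E\big[W\,F^+(t)\big]. \tag{4}
$$

Take $W=1$ and let $t\to\pm\infty$. The limits $F^+(-\infty)$ and $F^+(\infty)$ lie in $[0,1]$ and have means $0$ and $1$, so they equal $0$ and $1$ a.s. Hence $F^+$ is a.s. the distribution function of a probability measure $G$. On the exceptional null event let $G$ be a fixed point mass, so that $G$ is a measurable function of $F$.

Replacing indicators one at a time with Eqn. 4 gives, for every measurable $h$ with values in $[0,1]$,

$$
\mathbb E\big[h(G);(X_1,\ldots,X_m)\in B\big]=\mathbb E\big[h(G)\,G^{\otimes m}(B)\big]
$$

whenever $B=\prod_{i=1}^m(-\infty,t_i]$. Both sides are finite measures in $B$ with the same distribution function, so they agree on all Borel sets. Finally, taking $h=1$, $m=1$ and $B=S$ shows that $G(S)=1$ a.s. □
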